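# The price of confidence in planning with a generative model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the sample complexity of online planning in a discounted Markov decision process depends on the failure probability $\delta$. For $K$ actions, $N$ next states and discount $\gamma>1/K$, we determine this dependence up to constant factors. Apart from an explicit open-loop term, the problem is as hard as $(KN)^J$ constant-confidence problems that are $J\approx\log_N\ln(1/\delta)$ levels shallower. Our algorithm, `Spread`, attains the bound. At very high confidence, stochastic transitions cost no more than deterministic ones. Before that point, when $K\gamma^2\ge1$ and $N$ is large, the cost follows a fractional power of $\ln(1/\delta)$.

## 1 Introduction

### 1.1 Problem formulation

Consider a Markov decision process (MDP) with $K\ge2$ actions, rewards in $[0,1]$, and at most $N\ge2$ next states for each state-action pair. We assume that the discount factor $\gamma<1$ satisfies $K\gamma>1$, which holds for every $\gamma>1/2$.

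A *planner* receives an initial state and a generative model, which returns independent reward and next-state samples. It may call the model at the initial state and at any state returned earlier. Let $n(\epsilon,\delta)$ be the smallest budget of calls with which some planner finds, in every such MDP, an $\epsilon$-optimal action with probability at least $1-\delta$. We write

$$n_0(\epsilon)=n(\epsilon,\tfrac14),\quad \Lambda=\ln\tfrac1\delta,\quad d=\Big\lfloor\tfrac{\ln(1/\epsilon)}{\ln(1/\gamma)}\Big\rfloor,\quad \lambda=\tfrac{\ln K}{\ln(1/\gamma)},\quad \nu=\tfrac{\ln N}{\ln(1/\gamma)}.$$

The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $K,N,\gamma$. Thus $K^d\asymp\epsilon^{-\lambda}$ and $N^d\asymp\epsilon^{-\nu}$.

Our question comes from the StOP algorithm of Szörényi, Kedenburg and Munos [1]. Its main bound is proportional to $\Lambda$. Internally, however, it evaluates policies at a log-confidence of order $\Lambda+N^d\ln K$, so a great deal of confidence seems to come for free. The authors also compare StOP with a deterministic planner, and explain the difference by the fact that StOP may fail. What does it really cost to lower $\delta$ from a constant towards zero?

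There are two natural guesses. The price may be *multiplicative*, $\Lambda n_0(\epsilon)$, as when one takes medians of repeated estimates. Or it may be *additive*: $n_0(\epsilon)$ plus a cheaper term proportional to $\Lambda$. We show that both guesses are wrong in general, and give the correct law.

### 1.2 Related work

Sparse sampling [2] gave the first bound independent of the number of states. The worst-case bound of StOP is of order $\Lambda\epsilon^{-2-\lambda-\nu}$, up to logarithms. Its finer analysis already gives a coefficient of $\Lambda$ of about $\epsilon^{-2-\lambda}$ as $\delta\to0$.

TrailBlazer [3] lowers the worst-case exponent to $\max(2,\lambda+\nu)$, with a factor polynomial in $\Lambda+\ln(1/\epsilon)$. MDP-GapE [4] has gap-dependent bounds in which $\Lambda$ multiplies the size of the planning tree. Multilevel methods give exponents independent of $N$ [5], and accuracy exponents under geometric assumptions are studied in [6]. For open-loop planning the minimax exponent is $\max(2,\lambda)$ [7]. With a full model, the deterministic OP-MDP [8] has worst-case cost of order $\epsilon^{-\lambda-\nu}$.

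The limit $\delta\to0$ for a fixed finite MDP is treated in [9]. We know of no earlier work that determines the joint minimax dependence on $\epsilon$ and $\delta$ for online planning. Fractional powers of $\Lambda$ are known in distribution testing [10] and in the integration of smooth functions [11], which is the closest analogue of our result.

We use the sample trees of [1], which go back to [12], and Yao's minimax principle [13]. Lemma 8 is in the spirit of direct product theorems for query complexity [14]. Lemma 9 adapts the lower bound of [7].

### 1.3 The main results of the paper

Put $S_j=\sum_{t=0}^j(\gamma\sqrt K)^t$ and $\omega(\epsilon)=\epsilon^{-2}S_d^2$. Then $\omega(\epsilon)$ is of order $\epsilon^{-2}$, $\epsilon^{-2}\ln^2(1/\epsilon)$ or $\epsilon^{-\lambda}$, according as $K\gamma^2$ is below, equal to or above $1$. Our main result is

$$n(\epsilon,\delta)\;\asymp\;\Lambda\Big(\omega(\epsilon)+K^J\,n_0(\epsilon\gamma^{-J})\Big),\qquad J=\min\{d,\lfloor\log_N\Lambda\rfloor\}.\tag{1}$$

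The following cases show what it means.

- **Very high confidence.** If $\Lambda\ge N^d$, then $n(\epsilon,\delta)\asymp\Lambda\omega(\epsilon)$. This many calls are already necessary when the transitions are deterministic.

- **An explicit bound for every $\delta$.** By monotonicity, $n(\epsilon,\delta)\lesssim(\Lambda+N^d)\omega(\epsilon)$. For $K\gamma^2>1$ this is $\epsilon^{-\lambda-\nu}+\Lambda\epsilon^{-\lambda}$. So the worst-case budget of TrailBlazer at constant confidence suffices for failure probability $\exp(-\epsilon^{-\nu})$, and at that failure probability its exponent is optimal.

- **Intermediate confidence.** Let $\xi_0$ be the exponent of $n_0$. If $K\gamma^2\ge1$ and $\Lambda\le N^d$, then at the level of exponents the complexity is $\epsilon^{-\xi_0}\Lambda^\alpha$, where
$$\xi_0+\alpha\nu=\lambda+\nu.$$
For large $N$ we prove $0<\alpha<1$. Repetition then wastes a polynomial factor, and the additive guess is too small by a polynomial factor.

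- **Full model.** A similar law interpolates between randomized planning and OP-MDP. For large $N$, randomization saves more than a constant factor exactly when $\Lambda=o(N^d)$.

### 1.4 The structure of the paper

Section 2 presents the algorithm, Section 3 states the bounds, Section 4 treats the full model, and Section 5 concludes. All proofs are in the supplementary material.

## 2 `Spread`: sharing confidence among the leaves

### 2.1 Planning trees, sample trees and tests

We may restrict attention to *tree MDPs*. Their states, or nodes, are finite sequences of pairs (action, index in $\{1,\dots,N\}$), each transition appends one pair, and rewards are Bernoulli. Indeed, a planner for tree MDPs can be run on any MDP. One rounds the rewards at random, and gives each newly seen successor of a node-action pair a random unused index.

Let $H=1/(1-\gamma)$. Write $V(s)\in[0,H]$ for the optimal value of node $s$, $v^*$ for that of the root, and $v(u)$ for the optimal value of action $u$ at the root.

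A *policy of depth $J$* selects an action at every node of depth less than $J$ that is consistent with its earlier choices. It has $N^J$ leaves, and there are at most $K^{N^J}$ such policies.

A *sample tree of depth $J$* is grown from the root by calling every action once at every node obtained, for $J$ levels. It has $K^J$ leaves, costs at most $2K^J$ calls, and contains exactly one trajectory of each policy.

A *$(v,\epsilon)$-test* must answer "low" if $v^*\le v$ and "high" if $v^*\ge v+\epsilon$. For $0<\epsilon\le H$, let $q(\epsilon,\delta)$ be the smallest budget that allows a test with error probability at most $\delta$ for every $v\in[0,H-\epsilon]$. Put $q(\epsilon)=q(\epsilon,1/4)$. This function is nonincreasing, at least $1$, and finite (by sparse sampling).

### 2.2 The algorithm

`Spread` handles the first $J$ levels with sample trees, and calls a constant-confidence estimator at the nodes of depth $J$. It does not try to get every such node right. It only needs the errors to be small on average over the leaves of each policy. A node reached with probability $p$ therefore receives about $1+\Lambda p$ runs instead of $\Lambda$.

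**Algorithm 1** `Spread`$(\epsilon,\Lambda,J)$

1. For $t=0,\dots,J$, draw an independent batch of $m_t=\lceil\Lambda\epsilon^{-2}S_J(\gamma/\sqrt K)^t\rceil$ sample trees of depth $\min(t+1,J)$.
2. For each leaf $s$ occurring in batch $J$, let $\hat p(s)$ be the fraction of that batch's trees that contain $s$. Let $\hat V(s)$ be the mean of $\lceil\Lambda\hat p(s)\rceil$ independent runs of `Estimate`$(s,\epsilon\gamma^{-J})$.
3. For a policy $\Pi$ of depth $J$, let $\hat r_t(\Pi)$ be its mean time-$t$ reward in batch $t$, and put
$$\hat w(\Pi)=\sum_{t<J}\gamma^t\hat r_t(\Pi)+\gamma^J\sum_{s\text{ leaf of }\Pi}\hat p(s)\hat V(s).$$
4. For each action $u$, return $\hat v(u)=\max\{\hat w(\Pi):\Pi\text{ starts with }u\}$.

Since $\hat w$ is additive over nodes, step 4 is a backward induction on the sampled nodes.

The subroutine is a noisy search. It repeats its coarse steps more often than its fine ones, so that large errors are exponentially unlikely.

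**Algorithm 2** `Estimate`$(s,\zeta)$

1. Set $a=0$ and $\ell=H$.
2. While $\ell>3\zeta$:
   - run at $s$, $\lceil16\ell/\zeta\rceil$ times, an $(a+\ell/3,\ell/3)$-test with error at most $1/4$ and budget $q(\ell/3)$;
   - if the majority answer is "high", set $a:=a+\ell/3$;
   - set $\ell:=2\ell/3$.
3. Return $a$.

## 3 Analysis

The first result is the guarantee for the algorithm (proved in Section B).

**Theorem 1.** *There is $C_1=C_1(K,\gamma)\ge1$ such that the following holds whenever $J\ge1$, $\Lambda\ge N^J$ and $\epsilon\le\gamma^J$. With probability at least $1-e^{-\Lambda}$, `Spread` satisfies $|\hat v(u)-v(u)|\le C_1\epsilon$ for all $u$. It makes at most $C_1\Lambda\big(\epsilon^{-2}S_J^2+K^Jq(\epsilon\gamma^{-J})\big)$ calls.*

No planner does better by more than a constant factor (Section C).

**Theorem 2.** *There is $\epsilon_0=\epsilon_0(K,N,\gamma)>0$ such that (1) holds for all $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/4$.*

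To express this in exponents, define for $\beta>0$

$$\xi_0=\limsup_{\epsilon\to0}\frac{\ln n_0(\epsilon)}{\ln(1/\epsilon)},\qquad \xi(\beta)=\limsup_{\epsilon\to0}\frac{\ln n(\epsilon,\exp(-\epsilon^{-\beta}))}{\ln(1/\epsilon)},\qquad\alpha=1-\frac{\xi_0-\lambda}{\nu}.$$

**Corollary 3.** $\xi(\beta)=\max\{\xi_0+\alpha\beta,\ \max(2,\lambda)+\beta\}$.

The next theorem shows that $\alpha$ is fractional for large $N$ (Section D).

**Theorem 4.** *There are $c,C,N_0>0$, depending only on $K$ and $\gamma$, such that for $N\ge N_0$,*
$$0<1-\frac C{\ln N}\le\alpha\le1-\frac c{\ln N}.$$
*If also $K\gamma^2\ge1$, then for all $0<\beta<\nu$,*
$$\max\{\xi_0,\lambda+\beta\}<\xi(\beta)=\xi_0+\alpha\beta<\xi_0+\beta.$$

The two outer expressions are the exponents of the additive and multiplicative guesses.

## 4 The full model

In the setting of OP-MDP, a call returns the mean reward and all successors with their probabilities. Denote the corresponding complexities by $n^F$ and $n_0^F$. We now allow $\delta=0$, in which case $J=d$.

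**Theorem 5.** *For small $\epsilon$ and all $0\le\delta\le1/4$,*
$$n^F(\epsilon,\delta)\asymp(KN)^J\,n_0^F(\epsilon\gamma^{-J}).$$

For $\Lambda\gtrsim N^d$ this is of order $(KN)^d$, the cost of exhaustive search. For $N\ge N_0$, Theorem 4 gives $\xi_0<\lambda+\nu$, hence $n_0^F(\zeta)\le n_0(\zeta)=o(\zeta^{-\lambda-\nu})$. The cost is then $o((KN)^d)$ whenever $\Lambda=o(N^d)$.

## 5 Concluding remarks

Equation (1) reduces planning at every confidence level to planning at a single one, and it is explicit once $\Lambda\ge N^d$. It does not give the value of $\xi_0$, which we have not determined.

Our proof of Theorem 4 gives a very large $N_0$ and a very small $c$. We do not know whether $0<\alpha<1$ holds for every $N\ge2$. The assumption $K\gamma>1$ is used only to bound the cost of `Estimate`. It would be interesting to remove it, and to find a version of (1) that adapts to local structure as StOP does.

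# Supplementary material

## A Lower bounds

A *known subtree of value $v$* is one in which all rewards have mean $v/H$. We first observe that

$$q(\epsilon,\delta)\le n(\gamma\epsilon/3,\delta).\tag{2}$$

To test an MDP, add a new root with zero rewards. Let action 1 lead to the given MDP, and the other actions to known subtrees of value $v+\epsilon/2$. Answer "high" if the planner returns action 1. A wrong answer means a loss of at least $\gamma\epsilon/2$, which proves (2).

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. For every $\zeta\in(0,H]$ there are a threshold $v$, an integer $m\ge0$ with $m+1\ge c_0q(\zeta)$, and finitely supported distributions $\mu_0,\mu_1$ on MDPs such that:*

- *$v^*\le v$ under $\mu_0$, and $v^*\ge v+\zeta$ under $\mu_1$;*
- *for any procedure making at most $m$ calls, the probabilities of accepting under $\mu_0$ and $\mu_1$ differ by at most $0.02$.*

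*Proof.* A majority vote over an absolute number $r$ of runs reduces error $0.495$ to $1/4$. Let $c_0=1/r$ and $m=\lceil q(\zeta)/r\rceil-1$. Since $rm<q(\zeta)$, some $v$ admits no $m$-call test with error at most $0.495$.

There are finitely many deterministic $m$-call tests. So the randomized ones form a compact convex set, on which the error for each MDP is continuous. Hence there is a finite family of MDPs such that every test errs with probability above $0.495$ on one of them. By the minimax theorem, one distribution on this family forces error above $0.495$ for every test.

The two constant tests show that the low and high instances each have weight below $0.505$. Let $\mu_0,\mu_1$ be the conditional distributions. The two conditional errors of any test sum to more than $0.495/0.505>0.98$. Apply this to a procedure and to its negation. $\square$

**Lemma 7.** *For $k\ge0$, $q(\gamma^k\zeta)\ge0.48\,c_0K^kq(\zeta)$.*

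*Proof.* Take $k$ deterministic levels with zero rewards, and attach independent draws from $\mu_0$ at the $K^k$ leaves. The value is at most $\gamma^kv$. If any one draw is replaced by a draw from $\mu_1$, it is at least $\gamma^k(v+\zeta)$.

For a test with budget $b$, some subtree receives at most $b/K^k$ calls in expectation in the low case. Consider the event that the test answers "low" after at most $m$ calls in that subtree. It can be decided with $m$ calls by simulating everything else. Its probability is at least $3/4-b/(K^k(m+1))$ if the subtree comes from $\mu_0$, and at most $1/4$ if it comes from $\mu_1$. Lemma 6 gives $b\ge0.48K^k(m+1)$. $\square$

At high confidence the planner must also pay for the branching of the transitions. The reason is that we can afford to choose the alternative MDP after seeing the transcript.

**Lemma 8.** *If $j\ge0$ and $\delta<(8K)^{-N^j}$, then $q(\gamma^{j+1}\zeta/2,\delta)\ge0.06\,c_0(KN)^jq(\zeta)$.*

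*Proof.* Take $j$ levels in which every action has $N$ equiprobable successors. At each node $s$ of depth $j$, action 1 leads to a subtree $M_s$, and the other actions lead to known subtrees of value $v$. Rewards outside these subtrees are zero.

For a set $B$ of nodes of depth $j$, let $P_B$ be the law in which the $M_s$ are independent, drawn from $\mu_1$ for $s\in B$ and from $\mu_0$ otherwise. Under $P_\emptyset$ the value is exactly $\gamma^{j+1}v$.

Call $B$ *large* if it consists of at least half of the $N^j$ nodes reached by one action sequence. For large $B$, the value under $P_B$ is at least $\gamma^{j+1}(v+\zeta/2)$. There are at most $K^j2^{N^j}$ large sets.

Suppose a test separates these two values with error at most $\delta$ and budget at most $0.06(m+1)(KN)^j$. Given a transcript, let $f_s^z$ be the probability under $\mu_z$ of the responses to the calls made in $M_s$. By independence, every transcript $\tau$ of positive $P_\emptyset$-probability satisfies

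$$P_B(\tau)=P_\emptyset(\tau)\prod_{s\in B}f_s^1/f_s^0.\tag{3}$$

Call $s$ *resolved* if $f_s^1<f_s^0/2$. Let $E_s$ be the event that $s$ is resolved and $M_s$ receives at most $m$ calls. Then $P_{\{s\}}(E_s)\le P_\emptyset(E_s)/2$. By Lemma 6 these two probabilities differ by at most $0.02$, so $P_\emptyset(E_s)\le0.04$.

At most a fraction $0.06$ of the subtrees receive more than $m$ calls. Thus the expected fraction of resolved nodes under $P_\emptyset$ is at most $0.1$. By Markov's inequality, with $P_\emptyset$-probability at least $0.8-\delta>1/2$, the test answers "low" and at least half of the nodes are unresolved. On this event, averaging over action sequences shows that some large set is entirely unresolved.

Hence for one fixed large set $B$, the event that the test answers "low" and $B$ is entirely unresolved has $P_\emptyset$-probability at least $\frac12K^{-j}2^{-N^j}$. By (3),

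$$P_B(\text{low})\ge\tfrac12K^{-j}4^{-N^j}\ge(8K)^{-N^j}>\delta,$$

a contradiction. $\square$

**Lemma 9.** *If $\epsilon\le\gamma^j/4$ and $0<\delta\le1/4$, then $q(\epsilon,\delta)\ge\Lambda S_j^2/(12\epsilon^2)$, already for deterministic transitions.*

*Proof.* Under $P_0$ let the transitions be deterministic and all mean rewards be $1/2$. For $\mathbf u=(u_0,\dots,u_j)$, obtain $P_{\mathbf u}$ by raising the mean reward at step $t$ of this path by
$$\Delta_t=\epsilon K^{t/2}/S_j\le\epsilon\gamma^{-t}\le1/4.$$
This raises $v^*$ by $\sum_t\gamma^t\Delta_t=\epsilon$.

The divergence of Bernoulli$(1/2)$ from Bernoulli$(1/2+\Delta_t)$ is at most $3\Delta_t^2$. Let a test with budget $b$ make $b_t$ calls at depth $t$ in expectation under $P_0$. By the chain rule, the average of $\mathrm{KL}(P_0\|P_{\mathbf u})$ over $\mathbf u$ is at most
$$\sum_{t\le j}3\Delta_t^2\,b_t/K^{t+1}\le3b\epsilon^2/S_j^2.$$
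Correctness forces each of these divergences to be at least $(1-2\delta)\ln\frac{1-\delta}\delta\ge\Lambda/4$. $\square$

## B Proof of the guarantee for `Spread` (Theorem 1)

In this section constants depend only on $K$ and $\gamma$.

**Lemma 10.** *For $\zeta\le1$, `Estimate`$(s,\zeta)$ makes $O(q(\zeta))$ calls, and its output $a$ satisfies $\mathbb E\exp(|a-V(s)|/\zeta)\le e^4$.*

*Proof.* The intervals $[a,a+\ell]$ are nested. If $V(s)$ lies in the middle third of one, it lies in the next whatever the answer. If it lies in an outer third, it is lost with probability at most $e^{-2\ell/\zeta}$, by Hoeffding's inequality.

If $V(s)$ is first lost at length $\ell$, the final error is at most $\ell$. If it is never lost, the error is at most $3\zeta$. The expectation is therefore at most
$$e^3+\sum_\ell e^{-\ell/\zeta}\le e^3+\sum_{i\ge0}e^{-3(3/2)^i}\le e^4.$$

For the cost, apply Lemma 7 to $\ell/3$, with the largest $k$ such that $\gamma^k\ell/3\ge\zeta$. This gives $q(\ell/3)=O((\zeta/\ell)^\lambda q(\zeta))$. The step of length $\ell$ thus costs $O((\zeta/\ell)^{\lambda-1}q(\zeta))$. Since $\lambda>1$, these costs sum to $O(q(\zeta))$. $\square$

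*Proof of Theorem 1.* Put $\zeta=\epsilon\gamma^{-J}$. Step 1 costs at most
$$2K\sum_tK^tm_t\le2K(\Lambda\epsilon^{-2}S_J^2+2K^J).$$
Since $\sum_s\hat p(s)=K^J$, step 2 makes at most $\Lambda K^J+(KN)^J\le2\Lambda K^J$ runs of `Estimate`. Lemma 10 gives the stated budget.

Let $w(\Pi)$ be the value of following $\Pi$ for $J$ steps and acting optimally afterwards. Then $v(u)$ is the maximum of $w(\Pi)$ over the policies starting with $u$. Let $\tilde w(\Pi)$ be $\hat w(\Pi)$ with $V$ in place of $\hat V$.

For fixed $\Pi$, $\tilde w(\Pi)$ has mean $w(\Pi)$ and is a sum of independent terms, one for each sample tree. A term from batch $t$ has range at most $H\gamma^t/m_t$, and $\sum_t\gamma^{2t}/m_t\le\epsilon^2/\Lambda$. Hoeffding's inequality gives
$$\mathbb P\big(|\tilde w(\Pi)-w(\Pi)|>C\epsilon\big)\le2e^{-2C^2\Lambda/H^2}.$$

Now condition on the sample trees. The quantity $\Lambda|\hat w(\Pi)-\tilde w(\Pi)|/\epsilon$ is at most the sum of $|\text{error}|/\zeta$ over all runs of `Estimate` at leaves of $\Pi$. These runs are independent, and there are at most $\Lambda+N^J\le2\Lambda$ of them. Lemma 10 and Markov's inequality give
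$$\mathbb P\big(|\hat w(\Pi)-\tilde w(\Pi)|>C\epsilon\big)\le e^{(8-C)\Lambda}.$$

There are at most $K^{N^J}\le K^\Lambda$ policies. For $C$ large enough, a union bound shows that $|\hat w-w|\le2C\epsilon$ for all of them with probability at least $1-e^{-\Lambda}$. $\square$

## C Proof of the sample complexity (Theorem 2 and Corollary 3)

The estimates of `Spread` yield both an action and a test. So the budget in Theorem 1 bounds both $n(3C_1\epsilon,e^{-\Lambda})$ and $q(3C_1\epsilon,e^{-\Lambda})$.

**Lemma 11.** *For $0<\epsilon\le1$, $q(\epsilon/2)\asymp q(\epsilon)\asymp n_0(\epsilon)$.*

*Proof.* Both functions are finite, monotone and at least $1$ on $(0,1]$, so it suffices to consider small $\epsilon$. Lemma 9 with $j=0$ gives $q(\epsilon)\gtrsim\epsilon^{-2}$.

Fix $J$ with $\gamma^{-J}\ge6C_1$, and take $\Lambda=N^J>\ln4$. Theorem 1 gives
$$\max\{q(3C_1\epsilon),\,n_0(3C_1\epsilon)\}\lesssim\epsilon^{-2}+q(6C_1\epsilon)\lesssim q(6C_1\epsilon).$$
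Hence $q(\epsilon/2)\lesssim q(\epsilon)$ and $n_0\lesssim q$. Finally, (2) gives $n_0(\epsilon)\ge q(3\epsilon/\gamma)\gtrsim q(\epsilon)$. $\square$

Thus scaling $\epsilon$ by a constant changes $q$ and $n_0$ only by constant factors. The same is clearly true of $\omega$.

*Proof of Theorem 2.* For the upper bound, apply Theorem 1 with the parameters $\epsilon/(3C_1)$, $\max(\Lambda,N)$ and $\max(J,1)$, and use Lemma 11.

For the lower bound, (2) and Lemma 9 with $j=d-O(1)$ give $n(\epsilon,\delta)\gtrsim\Lambda\omega(\epsilon)$. If $J=d$, this finishes the proof, because $K^dn_0(\epsilon\gamma^{-d})\lesssim K^d\le\omega(\epsilon)$.

If $J<d$, then $\Lambda<N^{J+1}$, so it remains to show

$$n(\epsilon,\delta)\gtrsim(KN)^Jn_0(\epsilon\gamma^{-J}).\tag{4}$$

Fix $j_0$ with $N^{j_0}>\ln(8K)$ and $6\gamma^{j_0-2}\le1$. For $J<j_0$, (4) follows from monotonicity. Otherwise put $j=J-j_0$ and $\zeta=6\epsilon\gamma^{-j-2}\le\epsilon\gamma^{-J}$. Since $\Lambda\ge N^J>N^j\ln(8K)$, inequality (2) and Lemma 8 give
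$$n(\epsilon,\delta)\ge q(\gamma^{j+1}\zeta/2,\delta)\gtrsim(KN)^Jq(\epsilon\gamma^{-J}).$$
Lemma 11 now gives (4). $\square$

*Proof of Corollary 3.* Let $\Lambda=\epsilon^{-\beta}$. The first term of (1) has exponent $\max(2,\lambda)+\beta$.

For $\beta<\nu$ we have $K^J\asymp\epsilon^{-\beta\lambda/\nu}$ and $\epsilon\gamma^{-J}\asymp\epsilon^{1-\beta/\nu}$. The second term therefore has upper exponent
$$\beta+\beta\lambda/\nu+(1-\beta/\nu)\xi_0=\xi_0+\alpha\beta.$$

For $\beta\ge\nu$ we have $J=d$, and the first term dominates. Moreover, $n_0\gtrsim\omega$ implies $\alpha\le1$. Hence $\xi_0+\alpha\beta=\lambda+\nu+\alpha(\beta-\nu)\le\lambda+\beta$, and the formula holds here too. $\square$

## D Proof that the power is fractional (Theorem 4)

We show that $\lambda+c'\le\xi_0\le C'$ for all large $N$, where $c',C'>0$ depend only on $K$ and $\gamma$. The bounds on $\alpha$ then follow from its definition. The second assertion follows from Corollary 3 and the identity
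$$\xi_0+\alpha\beta-(\lambda+\beta)=(\xi_0-\lambda)(1-\beta/\nu).$$

### D.1 The upper bound

This is the multilevel scheme of [5]. We include the argument because our rewards are random.

Fix $\rho\in(\gamma,1)$ and a large integer $M$. Let $\hat V_0=0$ and $\hat V_k(s)=\max_u\hat Q_k(s,u)$, where $\hat Q_k(s,u)$ is the mean of $M^k$ rewards plus $\gamma\sum_{l=1}^{k-1}D_l$. Here $D_l$ is the mean of $\hat V_l(s')-\hat V_{l-1}(s')$ over $M^{k-l}$ sampled successors $s'$. All recursive runs are independent.

Suppose that $\hat V_l$ has root mean square error at most $H\rho^l$ at every node, for all $l<k$. Then $\hat Q_k$ has bias at most $\gamma H\rho^{k-1}$ and standard deviation at most $2H\rho^{k-1}\sum_{i\ge1}(\rho\sqrt M)^{-i}$. The error of $\hat V_k$ is at most the first bound plus $\sqrt K$ times the second. This is at most $H\rho^k$ for a suitable $M=M(K,\gamma)$.

The costs satisfy $c_k\le K\sum_{l<k}M^{k-l}(1+2c_l)$, so they grow at most exponentially, at a rate independent of $N$. Hence $\xi_0\le C'$.

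### D.2 An inequality

Let $A=4\lambda+2$. For small $\eta>0$ and $x>0$, define
$$a(x)=1-\eta+\eta x,\qquad b(x)=\eta+(1-\eta)x,\qquad\phi=a\ln(a/b)+b-a.$$
With $y=a/b\ge\eta/(1-\eta)$, we have $\phi'=\eta\ln y+(1-\eta)(1-y)$. This is decreasing in $y$ on that range, so
$$\phi'\le B_\eta:=1-2\eta-\eta\ln\tfrac{1-\eta}\eta.$$
Put $c_\eta=1-A\eta-B_\eta$. We take $\eta\le1/(100A)$ small enough that $c_\eta\ge2A^2\eta$.

**Lemma 12.** *For positive $L_1,\dots,L_K$ with mean $\bar L$,*
$$\phi(\bar L)\le-\frac{1-A\eta}K\sum_k\ln L_k+B_\eta(\bar L-1)+\frac{c_\eta}K\Big(\prod_kL_k-1\Big).$$

*Proof.* Let $x\le\bar L$ be the geometric mean. Since $\phi(\bar L)\le\phi(x)+B_\eta(\bar L-x)$, it suffices to prove
$$\phi(x)\le R(x):=-(1-A\eta)\ln x+B_\eta(x-1)+\tfrac{c_\eta}K(x^K-1).$$
Both sides vanish at $1$, and $R'(x)=(1-A\eta)(1-1/x)+c_\eta(x^{K-1}-1)$.

For $x\ge1$ we have $1/x\le y\le1$, so $\phi'(x)\le1-1/x\le R'(x)$.

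For $x\le1$ we have
$$-\phi'(x)\le y-1\le\frac{1-x}b,\qquad-R'(x)\ge(1-x)\Big(\frac{1-A\eta}x+c_\eta\Big).$$
So it remains to check that $1/b\le(1-A\eta)/x+c_\eta$. If $x\ge1/(2A)$, this follows from $b\ge x$ and $A\eta/x\le c_\eta$. If $x<1/(2A)$, then $x+Ab\le1$, and therefore $(1-A\eta)b=x+\eta(1-x-Ab)\ge x$.

Integrating the two derivative comparisons from $1$ proves the claim. $\square$

### D.3 The lower bound

Let $N\ge9K/\eta^2$. A *branch* is an action together with everything below it. We define laws $\mu_z^h$ on branches, for $z\in\{0,1\}$ and $h\ge0$.

Under $\mu_z^0$, the mean of the first reward is the average of $N$ independent Bernoulli$((1+z)/3)$ variables. The transitions are deterministic and all later rewards are zero.

Under $\mu_z^{h+1}$, the reward is zero and there are $N$ equiprobable, independently generated successors. Each is *marked* with probability $\eta$ if $z=0$, and $1-\eta$ if $z=1$. An unmarked successor has $K$ independent branches from $\mu_0^h$. In a marked successor, one uniformly chosen branch comes from $\mu_1^h$ instead. The marks are not observed.

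**Lemma 13.** *Let $\theta=\frac{1-A\eta}{K(1-\eta)}$. For any procedure with a finite budget, its transcript laws $P_0,P_1$ under $\mu_0^h,\mu_1^h$ satisfy $\mathrm{KL}(P_0\|P_1)\le N\theta^h\,\mathbb E_0[\text{number of calls}]$.*

*Proof.* For $h=0$, revealing all $N$ Bernoulli variables at the first call gives divergence at most $N$ times the probability that a call is made. Note also that $\mu_0^h$ and $\mu_1^h$ have the same support for every $h$.

Assume the claim for $h$, and consider $h+1$. The log-likelihood ratio is a sum of $N$ terms, one for each successor. Fix a successor, and let $Q$ be the transcript law under $\mu_0^{h+1}$ conditioned on this successor being unmarked. Let $L_k$ be the likelihood ratio of $\mu_1^h$ to $\mu_0^h$ for the responses in its $k$-th branch.

Each $L_k$, and their product, is a probability density with respect to $Q$, so it has $Q$-mean $1$. Moreover $dP_0/dQ=a(\bar L)$, and the term of this successor in $\ln(dP_0/dP_1)$ is $\ln(a(\bar L)/b(\bar L))$. Its contribution to the divergence is therefore $\mathbb E_Q\phi(\bar L)$. By Lemma 12,
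$$\mathbb E_Q\phi(\bar L)\le\frac{1-A\eta}K\sum_k\mathbb E_Q[-\ln L_k].$$

Treat everything outside branch $k$ as internal randomness of the procedure. The induction hypothesis then gives $\mathbb E_Q[-\ln L_k]\le N\theta^h\,\mathbb E_Q[\text{calls in branch }k]$. Finally, $Q\le P_0/(1-\eta)$. Summing over branches and successors completes the induction. $\square$

It remains to bound the gap between the values. Let $W_z^h$ be the value of a branch from $\mu_z^h$, divided by $\gamma^h$. Let $g_h=\mathbb EW_1^h-\mathbb EW_0^h$, and let $\sigma_h$ be the larger of the two standard deviations. We claim that
$$g_h\ge(1-4\eta)^h/3,\qquad\sqrt K\sigma_h\le\eta g_h.$$
This holds for $h=0$, since $g_0=1/3$ and $\sigma_0\le1/(2\sqrt N)$.

Assume it holds for $h$. The normalized value of a successor is a maximum over $K$ branches. It is within $L^2$-distance $\sqrt K\sigma_h\le\eta g_h$ of $\mathbb EW_0^h$ if the successor is unmarked, and of $\mathbb EW_1^h$ if it is marked. Hence
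$$g_{h+1}\ge(1-2\eta)^2g_h\ge(1-4\eta)g_h.$$
That value is also within $L^2$-distance $g_h$ of the midpoint of the two means. Averaging over the $N$ successors gives $\sigma_{h+1}\le g_h/\sqrt N$, so $\sqrt K\sigma_{h+1}\le\eta g_h/3\le\eta g_{h+1}$. This proves the claim.

Now let action 1 at the root be a branch from $\mu_z^h$, and give the other actions value zero. By Chebyshev's inequality, $W_z^h$ is within $g_h/3$ of its mean with probability at least $0.99$. A test with threshold $\gamma^h(\mathbb EW_0^h+g_h/3)$, gap $\gamma^hg_h/3$ and error $1/4$ therefore separates $P_0$ from $P_1$ by at least $0.48$ in total variation. Pinsker's inequality and Lemma 13 give
$$q\big((\gamma(1-4\eta))^h/9\big)\ge0.4\,\theta^{-h}/N.$$

Letting $h\to\infty$ and using Lemma 11,
$$\xi_0\ge\frac{\ln(1/\theta)}{\ln(1/\gamma)-\ln(1-4\eta)}=\frac{\ln K+(A-1)\eta+O(\eta^2)}{\ln(1/\gamma)+4\eta+O(\eta^2)}.$$
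Since $A-1>4\lambda$, the right side exceeds $\lambda$ for a small enough $\eta=\eta(K,\gamma)$. This proves Theorem 4. $\square$

## E Proof for the full model (Theorem 5)

Define $q$ using full-model calls. Inequality (2) is unchanged.

In Lemma 6 only the compactness argument changes. A deterministic $m$-call test assigns one of finitely many choices to each history, so these tests form a compact product space. On a fixed MDP the answer depends on finitely many coordinates. The randomized tests thus form a weakly compact convex set, on which the error for each MDP is continuous. Lemmas 6, 7, 8 and 10 then hold with the same proofs.

In `Spread`, replace the sample trees by a full expansion of the first $J$ levels, and use the exact rewards and probabilities. Then $\tilde w=w$, and Theorem 1 holds with budget $O(\Lambda K^Jq(\epsilon\gamma^{-J}))$. Lemma 11 follows as before. The term $\epsilon^{-2}$ is now absent, so Lemma 9 is not needed.

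For $J<d$ this gives the upper bound, since $\Lambda<N^{J+1}$. For $J=d$, expanding the tree to depth $d+O(1)$ finds an $\epsilon$-optimal action with certainty, using $O((KN)^d)$ calls.

The lower bound is (4), whose proof used only $J\le d$ and $\Lambda\ge N^J$. $\square$
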